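# Distribution-Free Detection of Multiple Location-Scale Change Points at the Parametric Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank statistics are commonly used to detect changes in location and scale with a false positive probability that is controlled for all distributions. We ask how much power this guarantee has to cost. We construct a procedure whose false positive probability is at most $\alpha$ for every sample size and all continuous segment distributions. For changes of fixed size, it attains the exact detection boundary of an oracle that knows the location-scale family. It does so for every such family at once, without smoothness or moment conditions. We also find the exact boundary for rank procedures, which can be worse by an unbounded factor: in the worst case they need segments of length about $\log_4 n$, however large the changes are. Under mild conditions on the noise, our procedure detects large changes between segments of bounded length. For light-tailed noise with a bounded density, it also attains the oracle's exact constant at growing sublogarithmic lengths. The method corrects each rank test only for the apparently homogeneous intervals whose unordered data resemble its own.

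## 1 Introduction

Let $Y_1,\ldots,Y_n$ be independent, with $K\ge0$ change points $0=\tau_0<\tau_1<\cdots<\tau_K<\tau_{K+1}=n$, so that $Y_i\sim F_j$ for $\tau_{j-1}<i\le\tau_j$. The laws $F_j$ are unknown and continuous, and $F_j\ne F_{j+1}$. An interval $(s,t]$ *contains* the change point $\tau$ if $s<\tau<t$, and is *homogeneous* if it contains none.

We study procedures that report a collection of intervals. Fix $\alpha\in(0,1)$. A procedure is *honest* over a class of sequences if, for each sequence in the class, the probability of reporting any homogeneous interval is at most $\alpha$. It is *distribution-free* if it is honest over all sequences. It *isolates* $\tau$ if it reports an interval containing $\tau$ and no other change point.

Parametric versions of this problem are treated by Fryzlewicz (2014), Frick et al. (2014) and Verzelen et al. (2023), among many others. With unit-variance Gaussian noise, a mean shift $\kappa$ between short segments of length $m$ is detectable when $m\kappa^2$ exceeds a multiple of $\log n$. Jang and Walther (2024) found the exact multiple. In particular, large changes need only a few observations.

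The nonparametric picture is different. The guarantees of Madrid Padilla et al. (2021) and Anastasiou and Fryzlewicz (2025) require segments of length at least of order $\log n$, even for arbitrarily large changes. Finite-sample distribution-free inference is provided by Jang and Walther (2024), Davis and Walther (2026) and Hore and Ramdas (2026), but the exact Gaussian boundary mentioned above is attained with Gaussian critical values. Arias-Castro et al. (2018) showed that a permutation scan matches the oracle for one anomalous interval in an exponential family. Their theorem assumes a common background law and an interval much longer than $\log^3n$.

Our starting point is the WBS-Lepage procedure of Ross (2021), which uses ranks to detect multiple location-scale changes in noise of unknown shape. Ross notes that the discreteness of rank statistics obstructs detection in very short segments. This could be a limitation of ranks, or it could be the unavoidable price of distribution-free calibration. The present paper shows that it is a limitation of ranks.

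1. One distribution-free procedure attains the exact detection boundary of every location-scale model simultaneously. No procedure can improve on this boundary, even if it knows the model and is honest only within it (Theorem 1).
2. Rank procedures have their own exact boundary, which can be arbitrarily worse. The same boundary limits every distribution-free procedure that judges an interval from its own observations alone (Theorem 2).
3. For large changes, the new procedure reduces the required segment length from order $\log n$ to a constant (Theorem 3).

To our knowledge, no distribution-free procedure was previously known to have property 1 or 3.

The construction draws on several ideas from multiple testing. Westfall et al. (2004) and Bourgon et al. (2010) weight or filter tests using statistics of the pooled sample. Storey et al. (2004) and Finner and Gontscharuk (2009) estimate the number of true nulls from the tests that look null, and our calibration uses a leave-one-out argument of their kind. Barber and Samworth (2025) analyse the pooling of permutation distributions across small experiments. The large deviation viewpoint goes back to Hoeffding (1965) and, for ranks, Hájek (1974).

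Section 2 describes the procedure and its calibration. Section 3 gives the main results and Section 4 evaluates them in examples. The appendices contain the proofs.

## 2 Methodology

We write $D$ for Kullback–Leibler divergence and $\|\cdot\|$ for the supremum distance between distribution functions. The empirical law of the observations in an interval $W$ is $\hat P_W$.

### 2.1 Testing a Single Interval

For laws $P,Q$ and weights $a,b>0$, let $M=(aP+bQ)/(a+b)$ and
$$S(a,b,P,Q)=aD(P\|M)+bD(Q\|M).$$
This weighted Jensen–Shannon divergence is at most $(a+b)\log2$. For every law $H$,
$$aD(P\|H)+bD(Q\|H)=S(a,b,P,Q)+(a+b)D(M\|H).\tag{1}$$
Let $S_k$ be the supremum of $S$ over discretisations of the real line into at most $k$ intervals. Then $S_k\uparrow S$. For $k\ge3$ and any real interval $I$, Pinsker's inequality gives
$$S_k(m,m,P,Q)\ge m\{P(I)-Q(I)\}^2.\tag{2}$$

For $W=(s,t]$ of length $\ell=t-s$ and $3\le k\le\ell$, define the rank statistic
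$$T_k(W)=\max_{s<v<t}S_k\big(v-s,\,t-v,\,\hat P_{(s,v]},\,\hat P_{(v,t]}\big).$$
If $W$ is homogeneous, then
$$\Pr\{T_k(W)\ge x\mid\hat P_W\}\le(\ell+1)^{2k}e^{-x}.\tag{3}$$
To see this, note that a split and a partition give a $2\times k$ table, with cell totals $n_c$ and left-sample counts $x_c$. There are at most $(\ell+1)^{2k-1}$ tables. Each occurs with probability $\prod_c\binom{n_c}{x_c}\big/\binom{\ell}{\sum_c x_c}$. By the entropy bounds for binomial coefficients this is at most $(\ell+1)e^{-S}$, where $S$ is the divergence of the table.

### 2.2 Scanning for Multiple Change Points

A union bound over intervals turns (3) into a threshold of at least $\log n$. Since $T_k\le\ell\log2$, no interval shorter than $\log_2n$ could then be reported.

Consider twenty observations near 0 followed by twenty near 100. They could be a homogeneous sample from a two-cluster law that happened to arrive sorted, and in a long enough sequence from that law this will occur. Such a sequence would, however, also contain many intervals showing two clusters in random order. If there are none, the explanation is not credible. The correction for multiplicity should therefore count these intervals, rather than all intervals.

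### 2.3 Counting Look-Alike Intervals

Cut $W$ into $\lfloor\ell/k\rfloor$ consecutive *pieces* of $k$ observations, ignoring any remainder. Call $W$ *$k$-quiet* if the average of $\|\hat P_V-\hat P_W\|$ over its pieces $V$ is at most $3/\sqrt k$.

If $W$ is homogeneous then, given $\hat P_W$, each piece is a sample without replacement. Convex functions of the sum of such a sample have no larger expectation than under sampling with replacement (van der Vaart and Wellner, 1996, Proposition A.1.9). For $k$ independent draws from $P$, the DKW inequality states that $\Pr(\|\hat P-P\|>x)\le2e^{-2kx^2}$ (Massart, 1990). The expected distance is therefore at most $\sqrt{\pi/(2k)}$, and Markov's inequality gives
$$\Pr(W\text{ is }k\text{-quiet}\mid\hat P_W)\ge1/2.\tag{4}$$

We compare intervals through five functions of $\hat P_W$.

**Two scores.** For $x_1<\cdots<x_k$, define the log-spacings statistic
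$$\psi(x)=\sum_{i=1}^{k-1}\log\frac{x_k-x_1}{x_{i+1}-x_i}.$$
Let $R_k(W)$ and $R_k'(W)$ be the infima of $\psi(x)$ and of $x_k-x_1$, respectively, over all $x$ whose empirical law is within distance $k^{-1/4}$ of $\hat P_W$.

**Three labels.** Let $\Gamma$ be the group of increasing affine maps, the group of translations, or the trivial group. Correspondingly, standardise the data in $W$ by their median and interquartile range, by their median only, or not at all. Let $Z$ be the resulting empirical distribution function. The *$\Gamma$-label* of $W$ is
$$\big(\lfloor kZ(i/k)\rfloor\big)_{|i|\le k^2}.$$
It is invariant under $\Gamma$. As a nondecreasing sequence in $\{0,\ldots,k\}$, it takes at most $(2k^2+2)^k\le(\ell+1)^{3k}$ values.

An interval *resembles* $W$ with respect to a score if its score is at least that of $W$. It resembles $W$ with respect to a label if the two labels agree.

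The *layer* of $W=(s,t]$ consists of the intervals of length $\ell$ whose left endpoints are congruent to $s$ modulo $\ell$. These intervals are disjoint. For each of the five comparisons, let $N_k^{(i)}(W)$ be one plus the number of other $k$-quiet intervals in the layer that resemble $W$. Set $N_k(W)=\min_iN_k^{(i)}(W)$.

### 2.4 Threshold Determination

The **look-alike scan** reports every interval $W$ such that, for some $3\le k\le\ell$,
$$T_k(W)\ge\log N_k(W)+2\log\log\{eN_k(W)\}+7k\log(\ell+1)+\log(1/\alpha).\tag{5}$$
Its only input besides the data is $\alpha$.

**Proposition 1 (Distribution-free calibration).** *For every $n$, every configuration of change points and all continuous segment laws, the look-alike scan reports a homogeneous interval with probability at most $\alpha$.*

*Proof.* Let $\phi(x)=1/\{x\log^2(ex)\}$. This function is decreasing and $\sum_{i\ge1}\phi(i)\le2$.

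Fix $k$ and a homogeneous $W$. Condition on $\hat P_W$ and on all observations outside $W$. This fixes $N_k(W)$ and leaves the order within $W$ uniform. By (3) and then (4),
$$\Pr\{(5)\text{ holds}\}\le\alpha(\ell+1)^{-5k}E\,\phi(N_k(W))\le2\alpha(\ell+1)^{-5k}E\big[\phi(N_k(W));\,W\text{ is }k\text{-quiet}\big].$$

We now sum over a layer, using $\phi(N_k)\le\sum_i\phi(N_k^{(i)})$. If the quiet intervals are listed in decreasing order of a score, the $j$th has count at least $j$. Each score therefore contributes at most 2. A label value shared by $q$ quiet intervals contributes $q\phi(q)\le1$. Hence, for every data set, the sum of $\phi(N_k(W))$ over the quiet intervals of the layer is at most $4+3(\ell+1)^{3k}\le4(\ell+1)^{3k}$.

There are at most $\ell$ layers of length $\ell$. The total error probability is thus at most $8\alpha\sum_{k\ge3}\sum_{\ell\ge3}(\ell+1)^{1-2k}<\alpha$. ∎

### 2.5 Pruning

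For point estimates we use the narrowest-first rule of Baranowski et al. (2019). Keep a shortest reported interval, discard all intervals that overlap it, and repeat. Let $\hat K$ be the number kept, and estimate the change points by their midpoints. Proposition 1 gives $\Pr(\hat K>K)\le\alpha$ for every sequence.

## 3 Theoretical Properties

### 3.1 The Oracle Boundary

A *model* is a set of laws
$$\mathcal P=\{gF_0:g\in\Gamma,\ F_0\in\mathcal F\}.$$
Here $\Gamma$ is one of the three groups above, $gF_0$ is the image of $F_0$ under $g$, and $\mathcal F$ is any weakly compact set of continuous laws. The main example is the location-scale family of one arbitrary continuous law. A larger $\mathcal F$ also allows the shape to vary between segments. A sequence *follows* the model if every $F_j$ lies in $\mathcal P$.

A *type* is a quadruple $\theta=(a,b,F,G)$ with $a,b>0$ and distinct $F,G\in\mathcal P$. The change point $\tau_j$ has type $\theta$ if $(F_j,F_{j+1})=(gF,gG)$ for some $g\in\Gamma$, and the segments on its left and right have lengths at least $a\log n$ and $b\log n$.

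We seek to isolate up to $n^\beta$ changes simultaneously, where $0\le\beta\le1$. Thus $\beta=0$ concerns one specified change, and $\beta=1$ allows any number. Define
$$\Lambda_\beta(\theta)=\inf_{P,Q}\ \inf_{H\in\mathcal P}\ \max\left\{\frac{aD(P\|F)+bD(Q\|G)}{\beta},\ aD(P\|H)+bD(Q\|H)\right\},\tag{6}$$
where $P,Q$ range over all laws. For $\beta=0$ this is read as $\inf_{H\in\mathcal P}\{aD(F\|H)+bD(G\|H)\}$.

**Theorem 1 (Exact boundary in every model).** *Fix any model $\mathcal P$ and any $\beta\in[0,1]$.*

*(i) Let $\Theta$ be a compact set of types on which $\Lambda_\beta>1$, and let $d_n\to\infty$ arbitrarily slowly. Take any sequence that follows the model and has all segments of length at least $d_n$. Take any set of at most $n^\beta$ of its change points with types in $\Theta$. The look-alike scan isolates all of them with probability tending to one, uniformly over these choices.*

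*(ii) Suppose $\Lambda_\beta(\theta)<1$. Consider the sequences that follow the model and have all segments of length at least $\min(a,b)\log n$. For any procedure that is honest over this class, there are sequences in the class, and sets of at most $n^\beta$ change points of type $\theta$, such that the probability of isolating all of them is at most $\alpha+o(1)$.*

The procedure in (ii) may know $\mathcal P$, $\theta$ and $\beta$. The look-alike scan knows none of them. In (i), the sequence may contain many further changes, whether detectable or not.

Identity (1) explains the result. The oracle's evidence against homogeneity has two parts. The term $S$ comes from the order of the observations, and the rank test measures it. The term $(a+b)\inf_HD(M\|H)$ comes from the unusual shape of the pooled sample. It is also the exponent by which quiet look-alikes are rare, so replacing $\log n$ by $\log N_k$ recovers it without knowledge of $\mathcal P$. The proof is in Appendices A and B.

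### 3.2 The Boundary for Rank Procedures

A *rank procedure* depends on the data only through the ranks of $Y_1,\ldots,Y_n$, which determine the ranks within every subinterval. A *local procedure* decides whether to report $W$ using no observations outside $W$. Both may use independent randomisation.

Define $\Lambda_\beta^{R}$ as in (6), but with $H$ ranging over all laws. By (1), this replaces the second term of the maximum by $S(a,b,P,Q)$. In particular $\Lambda^R_\beta\le(a+b)\log2$.

**Theorem 2 (The cost of ranks).**

*(i) Suppose $\Gamma$ contains the translations. If $\Lambda_\beta^R(\theta)<1$, the conclusion of Theorem 1(ii) holds for every distribution-free rank or local procedure. If $\Lambda^R_\beta>1$ on $\Theta$, the conclusion of Theorem 1(i) holds for rule (5) with $N_k$ replaced by $n$. That rule is distribution-free, rank-based and local.*

*(ii) Fix $\xi>0$ and let $m\le(1-\xi)\log_4n$. Let $F\ne G$ be continuous laws, which may depend on $n$. Consider sequences built from translates of $F$ and $G$, with all segments of length at least $m$. For every distribution-free rank or local procedure, some such sequence has a change point that is isolated with probability at most $\alpha+o(1)$. For every rank-based point estimator, there are such sequences on which its Hausdorff distance from the true set of change points is at least $m/2$ with probability tending to one.*

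In (ii), $F$ and $G$ may be arbitrarily far apart, and the other changes in the construction are arbitrarily large shifts. The statement about point estimators covers WBS-Lepage with any thresholds and any number of random intervals. The proof is in Appendix B.

### 3.3 Segments Shorter than $\log n$

Now suppose that $Y_i=\mu_j+\sigma_j\varepsilon_i$ on segment $j$, where the $\varepsilon_i$ are independent copies of a continuous variable $\varepsilon$. We measure the size of the $j$th change by
$$\rho_j=\log\frac{\sigma_j^2+\sigma_{j+1}^2+(\mu_j-\mu_{j+1})^2}{2\sigma_j\sigma_{j+1}}>0.$$

**Theorem 3 (Detection below the rank limit).**

*(i) Suppose that $E|\varepsilon|^\eta<\infty$ and $\sup_yE|\varepsilon-y|^{-\eta}<\infty$ for some $\eta>0$. There are an absolute constant $C_0$ and a constant $C_1$, depending only on the law of $\varepsilon$, with the following property. Let all segments have length at least $C_0$, and put*
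$$m_j=\left\lceil C_0\log(e/\alpha)+\frac{C_1\log(n/\alpha)}{\rho_j}\right\rceil.$$
*With probability at least $1-1/n$, the look-alike scan reports $(\tau_j-m_j,\tau_j+m_j]$ for every $j$ whose two adjacent segments have length at least $m_j$. If the scale is a constant $\sigma$ and $\varepsilon$ is sub-Gaussian, then $\rho_j$ may be replaced by $\kappa_j^2=(\mu_j-\mu_{j+1})^2/\sigma^2$.*

*(ii) Suppose that $\varepsilon$ has a bounded density and moments of all orders. Fix $\beta\in(0,1]$ and $c>1+\beta$. Let $m\to\infty$ with $m=o(\log n)$, and let the minimum segment length tend to infinity. Take any set of at most $n^\beta$ change points whose adjacent segments have length at least $m$ and which satisfy*
$$m\rho_j\ge c\log n.$$
*The look-alike scan isolates all of them with probability tending to one. Conversely, suppose that the density is bounded away from zero on some interval and $c<1+\beta$. Then every procedure that is honest over this location-scale family has worst-case success probability at most $\alpha+o(1)$.*

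The proof is in Appendix C. Part (i) also gives a guarantee for the pruned estimates.

**Corollary 1.** *In Theorem 3(i), suppose that both segments adjacent to each $\tau_j$ have length at least $4m_j$. With probability at least $1-\alpha-1/n$, we have $\hat K=K$ and $|\hat\tau_j-\tau_j|\le m_j$ for all $j$.*

*Proof.* Suppose that no homogeneous interval is reported and that every $W_j=(\tau_j-m_j,\tau_j+m_j]$ is. Assume inductively that each interval kept so far contains some $\tau_i$ and has length at most $2m_i$. By the spacing condition, such an interval contains no other change point and meets no $W_j$ with $j\ne i$. The next interval kept contains a new change point $\tau_j$. Since $W_j$ is still available, its length is at most $2m_j$. Pruning therefore stops exactly when every change point has been found. ∎

When every $\rho_j\ge\log n$, segments of bounded length suffice. By Theorem 2(ii), no rank estimator has this property for changes of any size.

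## 4 Examples

For a single change, (1) gives
$$\Lambda_0-\Lambda_0^R=(a+b)\inf_{H\in\mathcal P}D(M\|H),\qquad M=\frac{aF+bG}{a+b}.$$
By Pinsker's inequality and convergence of types, this vanishes only if $M$ itself belongs to $\mathcal P$. Apart from that exception, the rank boundary is strictly worse in every location or location-scale model.

For a mean shift $\kappa$ in the unit-variance Gaussian location model, replacing $P$ and $Q$ by unit-variance Gaussians with the same means cannot increase either term in (6). Minimising over the means gives
$$\Lambda_\beta=\frac{ab\,\kappa^2}{2(a+b)(1+\sqrt\beta)^2}.$$
This is the boundary of Jang and Walther (2024) at logarithmic segment lengths. Here it is attained by a procedure whose validity does not depend on normality.

The table shows the critical value of $a$ for this shift when $a=b$ and $\beta=0$. The last column uses $\kappa=16/3$, the largest standardised jump in the *fms* signal studied by Ross (2021).

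| Setting | Critical $a$ | $\kappa=16/3$ |
|---|---|---|
| Gaussian location model: oracle and look-alike scan | $4/\kappa^2$ | 0.14 |
| Gaussian location-scale model: oracle and look-alike scan | $1/\log(1+\kappa^2/4)$ | 0.48 |
| Either model: any distribution-free rank procedure | at least $1/\log4$ | at least 0.72 |

## 5 Conclusion

For location-scale changes of fixed size, finite-sample distribution-free calibration leaves the detection boundary exactly where it would be if the noise law were known. Restricting attention to ranks does move the boundary, and for large changes it alters the order of the required segment length. The missing information lies in the unordered data, and it can be used safely by counting quiet intervals of the same shape.

These results concern what is attainable. The constants in the proofs are large, and we make no claim about performance at moderate sample sizes or about computing time. For small changes between segments much longer than $\log n$, Theorem 3(i) gives a rate but no exact constant. Independence is assumed throughout.

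## Appendix A: Proof details for Theorem 1(i)

The first lemma applies whether or not the interval is homogeneous.

**Lemma 1.** *Let $k>256$. Suppose that $W$ has length $\ell\ge3k^2$ and that all segments have length at least $3k^2$. Let $\mathcal A$ be a set of empirical laws such that $\Pr(\hat P_V\in\mathcal A)\le q$ for each homogeneous piece $V$. Consider the event that $W$ is $k$-quiet and that $\hat P_V\in\mathcal A$ for every piece with $\|\hat P_V-\hat P_W\|\le k^{-1/4}$. Its probability is at most*
$$\big(2q^{1-4k^{-1/4}}\big)^{\ell/k}.$$

*Proof.* In a quiet interval, at most a fraction $3k^{-1/4}$ of the pieces are farther than $k^{-1/4}$ from $\hat P_W$. At most $\ell/(3k^2)+1$ pieces contain a change point. The number of pieces that are both close and homogeneous is therefore at least
$$(1-3k^{-1/4})(\ell/k-1)-\ell/(3k^2)-1\ge(1-4k^{-1/4})\ell/k.$$
The pieces are independent, and there are at most $2^{\ell/k}$ subsets of them. A union bound completes the proof. ∎

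Let $\mathcal M$ be the compact metrisable space of laws on $[-\infty,\infty]$ with the weak topology. We use the Donsker–Varadhan formula $D(P\|F)=\sup_f(Pf-\log Fe^f)$, where $f$ ranges over continuous functions (Dupuis and Ellis, 1997, Lemma 1.4.3). It shows that $D$ is jointly lower semicontinuous. The next lemma is a standard uniform form of Sanov's upper bound.

**Lemma 2.** *Let $F_r\to F$, $G_r\to G$ and $L_r\to\infty$. Let $\hat P_r,\hat Q_r$ be the empirical laws of independent samples from $F_r,G_r$ of sizes $(a+o(1))L_r$ and $(b+o(1))L_r$. Suppose that*
$$\Pr\{(\hat P_r,\hat Q_r)\in\mathcal A_r\}\ge e^{-(x+o(1))L_r}.$$
*Then, along a subsequence, points of $\mathcal A_r$ converge to some $(P,Q)$ with $aD(P\|F)+bD(Q\|G)\le x$. The corresponding statement holds for one sample.*

*Proof.* The set of all such subsequential limits is compact. If the claim fails, it is covered by finitely many open sets of the form
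$$\{(P,Q):a(Pf-\log Fe^f)+b(Qh-\log Ge^h)>x+\xi\},$$
with $f,h$ continuous and $\xi>0$. Their union contains $\mathcal A_r$ for large $r$. By the exponential Markov inequality, each has probability at most $e^{-(x+\xi-o(1))L_r}$. This is a contradiction. ∎

We can now bound the frequency of look-alikes. Labels below are $\Gamma$-labels for the group of the model.

**Lemma 3.** *Let $M$ be a continuous law and $0<J<\inf_{H\in\mathcal P}D(M\|H)$. There is a neighbourhood $U$ of $M$ in $\mathcal M$ such that the following holds for all large $k$. If a sequence follows the model with all segments of length at least $3k^2$, then every interval $W$ of length $\ell\ge3k^2$ satisfies*
$$\Pr(W\text{ is }k\text{-quiet and has the label of some empirical law in }U)\le e^{-\ell J}.$$

*Proof.* Choose $J'$ strictly between $J$ and the infimum. Let $\mathcal A(U,k)$ consist of the $k$-point empirical laws within distance $k^{-1/4}$ of an empirical law that shares its label with an empirical law in $U$. This set is $\Gamma$-invariant.

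We claim that, for some $U$ and all large $k$, the empirical law of $k$ draws from any $H\in\mathcal P$ lies in $\mathcal A(U,k)$ with probability at most $e^{-kJ'}$. Lemma 1 then gives the result for large $k$.

If the claim is false, there are neighbourhoods $U_r$ shrinking to $M$, integers $k_r\to\infty$ and laws $H_r$ that violate it. By invariance and compactness we may assume $H_r\to H\in\mathcal F$. Lemma 2 gives, along a subsequence, laws $B_r\in\mathcal A(U_r,k_r)$ converging to some $B$ with $D(B\|H)\le J'$. In particular, $B$ is a continuous law on $\mathbb R$.

By the definition of $\mathcal A(U_r,k_r)$, there are empirical laws $M_r'\to B$ and $M_r\to M$ with equal labels at resolution $k_r$. The limits are continuous, so the distribution functions converge uniformly. Their quartiles are therefore bounded, and their interquartile ranges are bounded away from zero. Along a further subsequence, the two standardising maps converge to elements $g',g\in\Gamma$.

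Equal labels mean that the standardised distribution functions differ by at most $1/k_r$ at every point $i/k_r$ with $|i|\le k_r^2$. Hence $g'B=gM$. It follows that $D(M\|g^{-1}g'H)=D(B\|H)\le J'$, which contradicts the choice of $J'$. ∎

*Proof of Theorem 1(i).* Let $\mathcal K$ be the set of $z=(a,b,P,Q)\in(0,\infty)^2\times\mathcal M^2$ such that
$$aD(P\|F)+bD(Q\|G)\le\beta\quad\text{for some }(a,b,F,G)\in\Theta.$$
By lower semicontinuity, $\mathcal K$ is compact.

*Step 1: each point of $\mathcal K$ carries enough evidence.* Fix $z\in\mathcal K$. The laws $P$ and $Q$ are continuous. Write $M$ for their mixture and $S$ for $S(z)$. Since $\Lambda_\beta>1$, identity (1) gives
$$S+(a+b)\inf_{H\in\mathcal P}D(M\|H)>1.$$
Moreover $S>0$. Otherwise $P=Q$, and choosing $H\in\{F,G\}$ to minimise $D(P\|H)$ would bound the left side by $\beta\le1$. We can therefore choose $\xi>0$ and $J$, with either $J=0$ or $0<J<\inf_HD(M\|H)$, such that
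$$S>\max\{0,1-(a+b)J\}+4\xi.\tag{7}$$

*Step 2: data near $z$ lead to a report.* Take $U$ from Lemma 3, or $U=\mathcal M$ if $J=0$. Fix $k$ large enough for that lemma and for $S_k(z)>S-\xi$. On a fixed partition the divergence is continuous at $z$, because $P$ and $Q$ are continuous. Hence $z$ has an open neighbourhood $O_z$ whose points $(a',b',P',Q')$ satisfy the following:

- $S_k(a',b',P',Q')>S-\xi$, and the mixture lies in $U$;
- $(a'+b')J>(a+b)J-\xi$, and $a'+b'$ is within a factor of two of $a+b$.

There are $O(n\log n)$ intervals for which $\ell/\log n$ satisfies the conditions just imposed on $a'+b'$. By Lemma 3 and Markov's inequality, with probability tending to one at most $n^{1-(a+b)J+2\xi}$ of them are $k$-quiet with a label from $U$. Call this event $E_z$.

Consider a change point $\tau$ in the given set, with type in $\Theta$. Let $m_1,m_2$ be the two lengths prescribed by its type, rounded up, and let $W=(\tau-m_1,\tau+m_2]$. Let $g\in\Gamma$ be the map in the definition of its type. Write $\hat P,\hat Q$ for the empirical laws of the two sides of $W$ after applying $g^{-1}$, and put
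$$\hat z=(m_1/\log n,\ m_2/\log n,\ \hat P,\ \hat Q).$$
Neither $T_k$ nor the label is affected by $g$. If $\hat z\in O_z$, then $T_k(W)>(S-\xi)\log n$. If $E_z$ also occurs, the threshold in (5) is at most
$$\big[\max\{0,1-(a+b)J\}+2\xi+o(1)\big]\log n.$$
By (7), $W$ is reported, and it isolates $\tau$.

*Step 3: all the given changes produce such data.* Cover $\mathcal K$ by finitely many sets $O_z$, with union $O$. The corresponding events $E_z$ all occur with probability tending to one.

We claim that $\Pr(\hat z\notin O)=o(n^{-\beta})$ uniformly over $\Theta$. If not, pass to a subsequence on which the probability is at least a constant times $n^{-\beta}$ and the types converge. Lemma 2 then gives a limit point of the closed complement of $O$ that lies in $\mathcal K$, which is impossible. A union bound over at most $n^\beta$ change points completes the proof. ∎

## Appendix B: Proof details for Theorems 1(ii) and 2

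Let $\ell=m_1+m_2=O(\log n)$. Cut the sequence into *blocks* of length $\ell$, with the last absorbing any remainder. Mark a set $X$ of blocks, excluding the first and last. There are $n^{1-o(1)}$ eligible blocks.

A marked block has law $\nu_1=F^{m_1}\times G^{m_2}$, where $F\ne G$. All other observations have a continuous law $H$, and we write $\nu_0=H^\ell$. These laws may depend on $n$. Derivatives below refer to absolutely continuous parts.

**Lemma 4.** *Suppose there are constants $A\ge0$, $B<1$ and laws $\nu$ such that*
$$\nu\big(d\nu_1/d\nu\ge n^{-A},\ d\nu_0/d\nu\ge n^{-B}\big)\to1,$$
*and that either $A<\beta$ or $\nu=\nu_1$.*

*(a) For any estimator $\hat X$, there are sets $X$ with $|X|\le n^\beta$ and $\Pr_X(\hat X=X)\to0$.*

*(b) For any procedure that is honest over these sequences, there are sets $X$ with $|X|\le n^\beta$ for which it isolates the changes inside all marked blocks with probability at most $\alpha+o(1)$.*

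*Proof.* (a) If $\nu=\nu_1$, a change of measure gives
$$\Pr\nolimits_{\{i\}}(\hat X=\{i\})\le n^B\Pr\nolimits_\emptyset(\hat X=\{i\})+o(1).$$
The average over eligible $i$ tends to zero.

If $A<\beta$, choose $\beta'\in(A,\beta)$ and mark blocks independently with probability $p=n^{\beta'-1}$. Then $|X|\le n^\beta$ with probability tending to one. The Bayes rule treats the blocks separately. For large $n$, its error probability on each is
$$\omega=\int\min\{p\,d\nu_1,(1-p)\,d\nu_0\}\ge\tfrac14\min\{n^{\beta'-1-A},n^{-B}\}.$$
It recovers $X$ with probability at most $\exp(-\omega n^{1-o(1)})\to0$.

(b) Call an output *correct for $X$* if it includes no homogeneous interval and isolates the changes inside all marked blocks. By (a) and honesty, it suffices to show that no output is correct for two different sets $X,X'$.

Reversing time if necessary, assume $H\ne G$. Let $i$ be the first block on which the sets differ, say $i\in X$. Under $X$, the right end of block $i$ is a change point. An interval isolating the change inside block $i$ therefore ends within that block. If it also starts there, it is homogeneous under $X'$.

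Otherwise, its observations before block $i$ have law $F$ under both configurations. The last observation of any block has law $G$ or $H$, so $H=F$. The interval is again homogeneous under $X'$. ∎

*Proof of Theorem 1(ii).* Take $m_1=\lceil a\log n\rceil$ and $m_2=\lceil b\log n\rceil$. Choose $P,Q$ and $H\in\mathcal P$ for which the maximum in (6) is less than one, with $(P,Q)=(F,G)$ if $\beta=0$. Put $\nu=P^{m_1}\times Q^{m_2}$.

By the law of large numbers under $\nu$,
$$\frac{\log(d\nu/d\nu_1)}{\log n}\to aD(P\|F)+bD(Q\|G),\qquad\frac{\log(d\nu/d\nu_0)}{\log n}\to aD(P\|H)+bD(Q\|H).$$
Lemma 4(b) applies with $A$ and $B$ slightly larger than these limits. ∎

*Proof of Theorem 2.* For the upper bound, repeat the proof of Theorem 1(i) with $J=0$. The hypothesis gives $S>1$ throughout $\mathcal K$, so no bound on look-alikes is needed. The rule is distribution-free because it reports a subset of the intervals reported by the look-alike scan.

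For the lower bound in (i), choose $P,Q,\nu$ as in the preceding proof, now with $H=(aP+bQ)/(a+b)$. For (ii), take $m_1=m_2=m$, $H=(F+G)/2$, $\nu=\nu_1$ and $\beta=0$. Then $\nu_0\ge4^{-m}\nu_1\ge n^{-(1-\xi)}\nu_1$. In both cases Lemma 4(a) applies.

Add $iL$ to every observation in block $i$. Call the result the *auxiliary* sequence. Since the shifts are known, Lemma 4(a) still applies to it. Define the *actual* sequence in the same way, but with $F$ in place of $H$. It is built from translates of $F$ and $G$.

Choose $L=L_n$ so large that, in both sequences and for every $X$, every block boundary is a change point and, with probability $1-o(1)$, each block lies entirely below the next. On this event the ranks are determined by the ranks within blocks. Within an unmarked block these are uniform in both sequences. The two rank vectors therefore have laws at total variation distance $o(1)$.

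An interval that isolates a change inside a marked block must lie within that block. Consider the event that every marked block includes a reported interval. For a rank procedure, its probabilities under the two sequences differ by $o(1)$. For a local procedure they are equal.

Under the auxiliary sequence, let $\hat X$ be the set of blocks that include a reported interval. By honesty, the event has probability at most $\alpha+\Pr_X(\hat X=X)$. This is $\alpha+o(1)$ for suitable $X$.

Finally, in (ii) the change point sets for different $X$ are at Hausdorff distance at least $m$. A point estimate at distance less than $m/2$ from the truth determines $X$. Lemma 4(a) and the comparison of rank vectors give the last claim. ∎

## Appendix C: Proof details for Theorem 3

We first show that a large change gives both a large rank statistic and a large score.

**Lemma 5.** *Let $0<\delta\le1/8$, $k\ge(6/\delta)^4$, $u\ge1$ and $0<r\le1$. Let $W$ consist of $m\ge k/2$ observations from each of the two segments at a change of size $\rho$. Suppose that $\rho'=\rho-\log(68u^3/r)\ge0$. Except with probability at most*
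$$2^{m+1}\Pr(|\varepsilon|>u)^{\delta m}+2^m\sup_y\Pr(|\varepsilon-y|\le r)^{(1-3\delta)m},\tag{8}$$
*we have $T_k(W)\ge4\delta^2m$ and $R_k(W)\ge(1/2-\delta)k\rho'$.*

*Proof.* By affine invariance and symmetry, let the two samples have the laws of $\mu+\sigma\varepsilon$ and $\varepsilon$, with $\sigma\le1$. Then $e^\rho\le(1+\mu^2)/\sigma$.

Except with probability given by the first term of (8), at least $(1-\delta)m$ points of the first sample lie in $I_1=[\mu-\sigma u,\mu+\sigma u]$, and as many of the second lie in $I_2=[-u,u]$.

Let $x_1<\cdots<x_k$ have empirical law within $k^{-1/4}$ of $\hat P_W$. The two laws assign masses to any interval that differ by at most $\delta/3$. Hence each of $I_1,I_2$ includes at least $(1/2-\delta)k$ of the gaps $[x_i,x_{i+1}]$. Every term of $\psi(x)$ is nonnegative.

*Case 1: $|\mu|\ge4u$.* The intervals $I_1,I_2$ are at least $|\mu|/2$ apart, so $x_k-x_1\ge|\mu|/2$. Therefore
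$$\psi(x)\ge(1/2-\delta)k\left\{\log\frac{|\mu|}{4\sigma u}+\log\frac{|\mu|}{4u}\right\}\ge(1/2-\delta)k\{\rho-\log(32u^2)\}\ge(1/2-\delta)k\rho'.$$

*Case 2: $|\mu|<4u$.* Now $\sigma u\le17u^3e^{-\rho}\le r/4$. Except with probability given by the second term of (8), more than $3\delta m$ points of the second sample lie outside $[\mu-r,\mu+r]$. Some $x_i$ then lies outside this interval, so $x_k-x_1\ge r/2$. Using only the gaps in $I_1$,
$$\psi(x)\ge(1/2-\delta)k\log\frac r{4\sigma u}\ge(1/2-\delta)k\rho'.$$

In both cases the proportions of the two samples in $I_1$ differ by at least $2\delta$. Inequality (2) gives the bound on $T_k$. ∎

Next, let $\Psi$ be the value of $\psi$ at the order statistics of $k$ copies of $\varepsilon$. By affine invariance, this is its law on any homogeneous piece. Summing over orderings and integrating one variable at a time gives, for $t>0$,
$$E\prod_{i<k}(\varepsilon_{(i+1)}-\varepsilon_{(i)})^{-t}\le k!\Big(\sup_yE|\varepsilon-y|^{-t}\Big)^{k-1}.$$
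Hölder's inequality, applied to this product and a power of the range, yields
$$Ee^{\lambda\Psi}<\infty.\tag{9}$$
Under the assumptions of part (i), this holds with $\lambda=\eta/(2k)$. Under those of part (ii) it holds for every $0<\lambda<1$, since the supremum above is finite for $t<1$ and the range has all moments.

*Proof of Theorem 3(i).* Fix an eligible $j$. Write $m=m_j$, $\rho=\rho_j$ and $W=(\tau_j-m,\tau_j+m]$. It suffices to show that $W$ is reported with probability at least $1-n^{-2}$. Below, $c$ and $\rho_0$ are positive constants depending only on the law of $\varepsilon$, and $c$ may change between uses.

*Large changes: $\rho>\rho_0$.* Apply Lemma 5 with $\delta=1/8$, $k=48^4$ and $u=1/r=e^{\rho/10}$. If $\rho_0$ is large, then $\rho'\ge\rho/2$, and Markov's inequality bounds (8) by $e^{-cm\rho}$. Outside that event, $T_k(W)\ge m/16$ and $R_k(W)\ge3k\rho/16$.

Take $C_0\ge3k^2$. By (9) and Lemma 1, and increasing $\rho_0$ if necessary, the probability that any $k$-quiet interval of length $2m$ has $R_k\ge3k\rho/16$ is at most $ne^{-cm\rho}$.

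If there is none, then $N_k(W)=1$, and the threshold in (5) is $7k\log(2m+1)+\log(1/\alpha)$. This is at most $m/16$ for a suitable absolute $C_0$. The total failure probability $(n+1)e^{-cm\rho}$ is at most $n^{-2}$ when $C_1$ is large.

*Small changes: $\rho\le\rho_0$.* Normalise the two laws to $F$, the law of $\varepsilon$, and $gF$, where $g(x)=\mu+\sigma x$. Then $(\mu,\sigma)$ lies in a fixed compact subset of $\mathbb R\times(0,\infty)$. Choose $u_0$ with $\Pr(|\varepsilon|\le u_0)>0$. Choose $u_1\ge u_0$ so that all these maps send $[-u_0,u_0]$ into $[-u_1,u_1]$.

The events $\{\varepsilon\le y\}$ and $\{g(\varepsilon)\le y\}$ are nested. Integrating the probability of their symmetric difference over $|y|\le u_1$ gives
$$2u_1\|F-gF\|\ge E\big[|\mu+(\sigma-1)\varepsilon|;\ |\varepsilon|\le u_0\big].$$
The right side is a norm in $(\mu,\sigma-1)$, because $\varepsilon$ is continuous. Since $\rho\le\{\mu^2+(\sigma-1)^2\}/(2\sigma)$, we obtain $\|F-gF\|^2\ge c\rho$.

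By (2) and the DKW inequality, $T_3(W)\ge cm\rho$ with probability at least $1-4e^{-cm\rho}$. The threshold for $k=3$ is at most an absolute constant times $\log(n/\alpha)$. A large $C_1$ again suffices.

*Constant scale and sub-Gaussian noise.* Normalise $\sigma=1$ and write $\kappa=|\mu_j-\mu_{j+1}|$. For bounded $\kappa$ we have $\rho\ge c\kappa^2$, and the preceding argument applies.

For large $\kappa$, use Case 1 in the proof of Lemma 5, with $\delta=1/8$, $k=48^4$ and $u=\kappa/4$. It gives $T_k(W)\ge m/16$ and $R_k'(W)\ge\kappa/2$, except with probability $e^{-cm\kappa^2}$. A homogeneous piece has range at least $\kappa/2$ with probability at most $k\Pr(|\varepsilon|\ge\kappa/4)$. Lemma 1 then gives $N_k(W)=1$, except with further probability $ne^{-cm\kappa^2}$. We conclude as for large changes. ∎

*Proof of Theorem 3(ii).* Put $y=(\log n)/m$, so that $y\to\infty$ and $e^{O(m)}=n^{o(1)}$.

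For the upper bound, write $c=1+\beta+\xi$. Apply Lemma 5 with $u=e^{\delta y}$ and $r=e^{-(\beta+\xi/2)y}$, where $\delta$ is small and $k$ is large, both fixed. Since $\varepsilon$ has all moments, the first term of (8) is smaller than any fixed power of $1/n$. Since its density is bounded, the second is at most $n^{-(1-3\delta)(\beta+\xi/2)+o(1)}=o(n^{-\beta})$.

With probability tending to one, all the given change points therefore have intervals $W$ of length $2m$ with $T_k(W)\ge4\delta^2m$ and
$$R_k(W)\ge(1/2-\delta)k\{(1+\xi/2-3\delta)y-\log68\}\ge(1+\xi/4)ky/2.$$
By (9) and Lemma 1, the expected number of $k$-quiet intervals of length $2m$ with so large a score is at most
$$n^{1-\lambda(1+\xi/4)(1-4k^{-1/4})+o(1)}.$$
This tends to zero for $\lambda$ near one and $k$ large. Hence, with probability tending to one, $N_k(W)=1$ for all these $W$. Their threshold is then $O(\log m)=o(m)$, so they are all reported.

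For the converse, suppose the density is bounded away from zero on an interval $I$ with centre $x_0$. For $0<t\le1$, let $F^{(t)}$ and $I^{(t)}$ be the images of the noise law and of $I$ under $x\mapsto x_0+t(x-x_0)$. Choose $0<\xi<\beta$ with $c<1+\beta-2\xi$, and put
$$\sigma=e^{-(1+\beta-2\xi)y},\qquad r=e^{-(\beta-\xi)y}.$$
In Appendix B take $m_1=m_2=m$ and $(F,G,H)=(F^{(\sigma)},F^{(1)},F^{(r)})$. The marked changes have $\rho=\log(1/\sigma)+O(1)$, so $m\rho\ge c\log n$ for large $n$.

Let $\nu$ be uniform on $(I^{(\sigma)})^m\times(I^{(r)})^m$. Since $I^{(\sigma)}\subset I^{(r)}\subset I$, on the support of $\nu$ we have
$$\frac{d\nu_1}{d\nu}\ge e^{-O(m)}r^m=n^{-(\beta-\xi)-o(1)},\qquad\frac{d\nu_0}{d\nu}\ge e^{-O(m)}(\sigma/r)^m=n^{-(1-\xi)-o(1)}.$$
Lemma 4(b) completes the proof. ∎
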